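# TWO PHOTONS PER SNAPSHOT DETERMINE GENERIC WEAK-PHASE PARTICLES BEHIND A CODED APERTURE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Single-particle diffraction with a coded aperture is analyzed in the dark-field Born approximation, without background, as the photon count $\lambda$ per snapshot tends to zero. The conformations lie in an unknown generic finite-dimensional space of compactly supported objects, with no band limit. The joint law of orientation, conformation and brightness is arbitrary. The centroid position is independent of these and has an unknown law.

Two-photon coincidences are shown to determine the position law, and to force any competing ensemble with an independent centroid to consist of projections of objects in the same space, with the same fourth moments in each orientation. The reason is that these projections are cut out by quadratic equations.

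For a generic finite mixture whose viewing directions are not confined to finitely many great circles, the conformations are determined up to rotation and reflection. Within a compact class they are consistently estimated from $N$ snapshots when $N\lambda^2\to\infty$. For uniform orientations and coherent illumination this rate is optimal among all quantum measurements of the scattered light, while projection imaging in white noise fails whenever $N\lambda^3\to0$.

## 1. INTRODUCTION

A single macromolecule scatters few photons before it is destroyed. Its structure must therefore be assembled from many snapshots, whose orientations, positions, conformations and pulse energies all differ and all go unrecorded.

Fannjiang [10] proposed to handle these uncertainties with a coded aperture. In that work a coded and an uncoded pattern of one exit wave determine the corresponding projection, so that 3D phase retrieval reduces, snapshot by snapshot, to projection tomography (PT). The patterns must be noiseless. The closing section of [10] asks how many snapshots are needed at very low dose, and suggests that the whole dataset should then be processed at once.

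For uncoded patterns, such processing goes back to Kam [13]. Under uniform orientations, two-photon correlations determine the diffraction intensity up to one orthogonal matrix for each spherical-harmonic degree; see also [9]. Numerical reconstructions remove this ambiguity with real-space constraints [8] or with three-photon correlations [3].

For PT, the sample complexity at low signal-to-noise ratio (SNR) is governed by the lowest moment that identifies the object [1, 5]. Under uniform orientations the second moment does not [14], so at least $\mathrm{SNR}^{-3}$ images are needed. Balanov et al. [4] recently proved that three moments suffice for a generic volume in a spherical-shell model with uniform orientations. For generic nonuniform distributions, two moments can leave finitely many band-limited candidates [17]. Kileel et al. [15] obtain uniqueness for band-limited volumes from the second moments of two datasets, one of them uniform. These last three results concern one conformation and centered images, and each restricts the orientation law.

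Our thesis is that the reduction to PT survives at vanishing dose, as a statement about ensembles, and that *pairs* of photons suffice for it. For generic objects and an independent centroid position, we prove the following.

- Theorem 5.1 describes exactly what the two-photon coincidences determine, for every joint law of orientation and conformation.
- For a finite mixture they determine the brightness-weighted law of the noiseless projections. They also determine the conformations, unless the viewing directions lie on finitely many great circles (Corollary 5.2).
- For such mixtures in a compact class, $N\gg\lambda^{-2}$ snapshots suffice (Theorem 6.1). Under uniform orientations no measurement of the scattered light does better, and imaging the projections directly requires at least $\lambda^{-3}$ (Theorem 6.2).

The main step is Theorem 4.1: the projections of a generic linear family of objects are cut out by quadratic equations. If $Q$ is such an equation, the mean of $|Q|^2$ can be read from photon pairs. It vanishes whatever the orientation law is, so every competing ensemble must satisfy $Q=0$ as well.

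Several ingredients are borrowed. Finding rank-one tensors in the range of a fourth-order matrix is the principle of the FOOBI algorithm [7]. Image moments and common lines were applied to unknown orientations in [11, 20]. The brackets of Appendix A are variants of classical transvectants, and positions are removed by Kotlarski's argument [16]. The advantage of counting photons in chosen modes over imaging is known from two-point resolution [18]. The lower bounds combine Kam's ambiguity with purification [19] and with the moment expansion of [1, 5].

Sections 2 and 3 describe the model and the data. Sections 4–6 state the results, and Section 7 discusses their limits. The longer proofs are in the appendices.

## 2. FORWARD MODEL

An *object* is a real or complex function $f\in L^2(B)$, where $B$ is the unit ball of $\mathbb R^3$. It is *centered* if $\int xf\,dx=0$, and *normalized* if also $\int f=1$. For $R\in SO(3)$ with columns $r_1,r_2,r_3$, the projection in the viewing direction $r_3$ is

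$$
P_Rf(y)=\int f(y_1r_1+y_2r_2+sr_3)\,ds,\qquad y\in\mathbb R^2. \tag{1}
$$

In the dark-field Born approximation [10, Section 7], the exit wave is proportional to a translate of (1).

**2.1. Ensembles.** Let $f_1,\dots,f_K$ be centered objects and put $f_c=\sum_kc_kf_k$ for $c\in\mathbb C^K$. A *particle ensemble* is a random wave

$$
u=u^\circ(\cdot-t),\qquad u^\circ=P_Rf_c. \tag{2}
$$

Here $(c,R)$ has an arbitrary joint law with $c$ bounded. The position $t$ satisfies $|t|\le1$ and is independent of $(c,R)$. The vector $c$ describes both brightness and conformation, as in the low-rank model of heterogeneity [2].

We compare (2) with a much larger class. An *admissible wave* is $v=v^\circ(\cdot-t')$, where:

- $v^\circ$ is a bounded random element of $L^2$ of the unit disc, with $\int yv^\circ\,dy=0$;
- $t'$ is independent of $v^\circ$, with $|t'|\le1$.

An admissible wave need not come from any 3D object. All these waves are supported in the closed disc $D$ of radius 2.

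**2.2. Photon counts.** The wave passes through a known phase mask $\mu=e^{i\phi}$ with $\phi\in C(D,\mathbb R)$. Given $u$ and $\mu$, a snapshot is a Poisson process on $\mathbb R^2$ with intensity

$$
\lambda|\widehat{\mu u}(\xi)|^2,\qquad \widehat w(\xi)=\int w(y)e^{-2\pi i\xi\cdot y}dy,\qquad 0<\lambda\le1. \tag{3}
$$

Its mean photon count is $\lambda\|u\|^2$. Different snapshots are independent.

**2.3. Generic objects.** The numbers $\int f_k(x)x^\gamma dx$ with $|\gamma|=d$ are the *moments of order $d$*.

**Definition 2.1.** The tuple $(f_1,\dots,f_K)$ is *generic* if its moments of order at least 2 are algebraically independent over $\mathbb Q$.

This excludes the zero sets of countably many nonzero polynomials. Generic tuples are therefore residual among normalized tuples. They have probability one under any prior for which every finite set of these moments has a joint density.

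## 3. COINCIDENCE PATTERN

For a given mask, ordered pairs of distinct photons in a snapshot have mean density $\lambda^2C^u_\mu$, where

$$
C^u_\mu(\xi,\eta)=\mathbb E\,|\widehat{\mu u}(\xi)|^2|\widehat{\mu u}(\eta)|^2. \tag{4}
$$

This *coincidence pattern* is continuous in $(\phi,\xi,\eta)$. Our results hold for each of two schemes.

- **Refreshed mask.** For each snapshot, $\phi$ is drawn independently from a law with full support in $C(D,\mathbb R)$ and is recorded.
- **Fixed mask.** All waves under comparison take values in a given compact set $\mathcal K\subset L^2(D)$. A single $\phi$ is used, taken from the residual set $\mathcal G(\mathcal K)$ constructed below.

Two waves *have the same coincidence data* if their patterns (4) agree for almost every mask of the scheme.

**Proposition 3.1.** *If admissible waves $u,v$ have the same coincidence data, then for all $w_1,\dots,w_4\in C(D)$,*

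$$
\mathbb E\Big[\int w_1u\int w_2u\ \overline{\int w_3u\int w_4u}\Big]
=\mathbb E\Big[\int w_1v\int w_2v\ \overline{\int w_3v\int w_4v}\Big]. \tag{5}
$$

*Proof.* By polarization it suffices to show $\mathbb E|\int wu|^4=\mathbb E|\int wv|^4$ for $w\in C(D)$. As in off-axis holography, modulate a phase $\phi_0$ by a carrier:

$$
\phi=\phi_0+2\delta\,\mathrm{Im}\big(we^{-i\phi_0}e^{2\pi i\xi\cdot y}\big).
$$

Expanding the exponential gives, uniformly in $\xi$,

$$
\delta^{-1}\widehat{e^{i\phi}u}(\xi)=\int wu+\delta^{-1}\widehat{e^{i\phi_0}u}(\xi)-\widehat{\bar we^{2i\phi_0}u}(2\xi)+O(\delta\|u\|). \tag{6}
$$

The two middle terms tend to zero as $|\xi|\to\infty$, uniformly for $u$ in a compact set.

For the refreshed mask, continuity gives $C^u_\mu=C^v_\mu$ for every $\phi$. Take fourth absolute moments in (6), let $|\xi|\to\infty$, and then let $\delta\to0$.

For the fixed mask, let $\mathcal G_{w,n}$ be the set of $\phi$ for which some $\xi$ and $\delta>0$ satisfy

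$$
\sup_{u\in\mathcal K}\Big|\delta^{-1}\widehat{e^{i\phi}u}(\xi)-\int wu\Big|<1/n.
$$

This set is open, and it is dense by (6). Define $\mathcal G(\mathcal K)$ as the intersection over all $n$ and a countable dense set of $w$. For $\phi\in\mathcal G(\mathcal K)$, both fourth moments are limits of the same numbers $\delta^{-4}C_\mu(\xi,\xi)$. ∎

The mask destroys translation invariance, but the positions can be recovered from the data.

**Proposition 3.2.** *Suppose that admissible waves $u=u^\circ(\cdot-t)$ and $v=v^\circ(\cdot-t')$ satisfy (5), and that $\mathbb E|\int u|^4>0$. Then $t$ and $t'$ have the same law, and (5) holds for $u^\circ,v^\circ$ and all polynomials $w_1,\dots,w_4$.*

*Proof.* Put $\chi(\xi)=\mathbb Ee^{-2\pi i\xi\cdot t}$ and

$$
G(\xi,\eta)=\mathbb E\big[\hat u(\xi)\hat u(\eta)\overline{\hat u(0)}^{\,2}\big].
$$

Let $G^\circ$ be the same expression for $u^\circ$. Independence gives $G(\xi,\eta)=G^\circ(\xi,\eta)\chi(\xi+\eta)$, and centering gives $\nabla_\eta G^\circ(\xi,0)=0$. Since $G(0,0)>0$, near the origin we have

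$$
\nabla\chi(\xi)/\chi(\xi)=\nabla_\eta G(\xi,0)/G(\xi,0).
$$

By (5), the characteristic function of $t'$ satisfies the same equation. Both functions are entire and equal to 1 at the origin, so they coincide.

Now take $w_j=e^{-2\pi i\xi_j\cdot y}$ in (5), divide by $\chi(\xi_1+\xi_2-\xi_3-\xi_4)$, and differentiate at the origin. ∎

## 4. QUADRATIC EQUATIONS OF PROJECTIONS

For a compactly supported image $v\in L^2(\mathbb R^2)$, put

$$
v_{a,b}=\int v(y)(y_1+iy_2)^a(-y_1+iy_2)^b\,dy,\qquad a,b\ge0.
$$

These numbers determine $v$. A *quadric* $Q(v)$ is a homogeneous quadratic polynomial in finitely many of them. For $v=P_Rf_c$, the number $v_{a,b}$ equals

$$
U_{a,b}(c,r_1,r_2)=\int f_c(x)\,(x\cdot r_1+ix\cdot r_2)^a(-x\cdot r_1+ix\cdot r_2)^b\,dx. \tag{7}
$$

We call the polynomial $U_{a,b}$ a *feature* of *order* $a+b$ and *weight* $a-b$. Let $\mathcal P$ be the span of the polynomials $c_jc_k\,h(r_1,r_2)$, where $h$ is any polynomial in six variables.

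**Theorem 4.1.** *Let $(f_1,\dots,f_K)$ be generic.*

*(i) For every $\Phi\in\mathcal P$ there is a quadric $Q_\Phi$ such that $Q_\Phi(P_Rf_c)=\Phi(c,r_1,r_2)$ for all $c\in\mathbb C^K$ and $R\in SO(3)$.*

*(ii) Suppose that an image $v\ne0$ is a zero of every quadric that vanishes on all $P_Rf_c$. Then there are $c'\in\mathbb C^K\setminus\{0\}$ and $r_1',r_2'\in\mathbb C^3$, with $r_j'\cdot r_k'=\delta_{jk}$, such that*

$$
v_{a,b}=U_{a,b}(c',r_1',r_2'),\qquad Q_\Phi(v)=\Phi(c',r_1',r_2') \tag{8}
$$

*for all $a,b$ and all $\Phi\in\mathcal P$.*

Appendix A contains the proof. A count suggests why such equations exist. There are about $d^4$ products of features of order at most $d$, and they lie in a space of dimension $O(K^2d^3)$. The difficulty is to show that the resulting equations have no other solutions.

## 5. REDUCTION UNDER UNCERTAINTIES

**Theorem 5.1.** *Let $u$ be a particle ensemble (2) built on a generic tuple of centered objects, with $\int f_c\neq0$ with positive probability. An admissible wave $v=v^\circ(\cdot-t')$ has the same coincidence data as $u$ if and only if the following hold.*

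*(a) The position $t'$ has the law of $t$.*

*(b) Almost surely $v^\circ=P_{R'}f_{c'}$, for a random pair $(c',R')\in\mathbb C^K\times SO(3)$ such that*

$$
\mathbb E\big[c'_jc'_k\overline{c'_lc'_m}\,h(R')\big]=\mathbb E\big[c_jc_k\overline{c_lc_m}\,h(R)\big] \tag{9}
$$

*for all $j,k,l,m$ and all $h\in C(SO(3))$.*

The proof is in Appendix B. Neither $K$ nor the span of the $f_k$ is imposed on $v$, and the orientation law may be singular or depend on the conformation. By (9), $c'$ inherits every homogeneous quadratic equation satisfied by $c$. This applies in particular to discrete heterogeneity.

A *finite mixture* is an ensemble with $u^\circ=A\,P_Rf_\kappa$, where the objects are normalized, $|A|\le1$, and $(A,\kappa,R)$ has any joint law. Its *pose measures* are

$$
\rho_k(S)=\mathbb E\big[|A|^4;\ \kappa=k,\ R\in S\big],\qquad S\subset SO(3).
$$

We use the following condition on the views.

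**(V)** For every $k$ and every finite union $\Gamma$ of great circles, $\rho_k\{R:r_3\notin\Gamma\}>0$.

Any nonzero densities satisfy (V). So does a continuous conical tilt along an arc of a small circle.

**Corollary 5.2.** *Let $u$ be a finite mixture of a generic tuple $(f_1,\dots,f_K)$, with $A$ not almost surely zero.*

*(i) The coincidence data determine the weighted law of the noiseless projections. Namely, every admissible $v$ with the same data satisfies, for every Borel set $S$ of images,*

$$
\mathbb E\Big[\big|\textstyle\int v\big|^4;\ v^\circ/\int v\in S\Big]=\sum_k\rho_k\{R:P_Rf_k\in S\}.
$$

*(ii) Assume (V), and let $v$ be a finite mixture of arbitrary normalized objects $g_1,\dots,g_{K'}$ with the same data. Then each $f_k$ equals $g_j\circ O$ for some $j$ and some $O\in O(3)$. If $K'=K$, the matching is a permutation.*

The proof is in Appendix C.

## 6. NUMBER OF SNAPSHOTS

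For two $K$-tuples of objects, put

$$
\operatorname{dist}(g,f)=\min_{\pi}\max_k\min_{O\in O(3)}\|g_{\pi(k)}\circ O-f_k\|_{L^2},
$$

where $\pi$ ranges over permutations. Let $\mathcal C\subset L^2(B)$ be a compact set of normalized objects, such as those in a closed ball of $H^1(B)$. For the fixed mask, take

$$
\mathcal K=\{A\,P_Rf(\cdot-t):|A|\le1,\ R\in SO(3),\ f\in\mathcal C,\ |t|\le1\}.
$$

**Theorem 6.1.** *Given $K$, $\mathcal C$, $\lambda$ and the mask scheme, there is an estimator $\tilde f$, computed from the photon pairs in $N$ snapshots, with the following property. For every finite mixture of a generic tuple $f\in\mathcal C^K$ satisfying (V),*

$$
\operatorname{dist}(\tilde f,f)\to0\quad\text{in probability whenever } N\lambda^2\to\infty.
$$

The estimator is not given the laws of orientation, conformation, brightness or position. It is constructed in Appendix D.

To show that the rate is optimal, we allow an arbitrary apparatus behind the particle. Under coherent illumination, the scattered light in one snapshot is in the coherent state

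$$
\mathrm{Coh}(w)=e^{-\|w\|^2/2}\bigoplus_{n\ge0}\frac{w^{\otimes n}}{\sqrt{n!}},\qquad w=\sqrt\lambda\,u, \tag{10}
$$

of the Fock space over $L^2(D)$. A *measurement* is any positive operator-valued measure on the tensor product of the $N$ Fock spaces. This includes masks, lenses, beam splitters and reference beams, adaptive choices of them, and joint measurements of several snapshots. Photon counting behind a mask gives (3). For real $u$, ideal phase-contrast imaging gives the PT model

$$
Y=2\sqrt\lambda\,u+\text{standard white noise}. \tag{11}
$$

**Theorem 6.2.** *Let $f$ be a real, normalized, generic object. Let $K=1$ and $A=1$, let $R$ be uniform, and fix any position law. There are a real, normalized, generic $g$ with $\operatorname{dist}(g,f)>0$ and a constant $C$ such that the laws of the data for $f$ and $g$ differ in total variation by at most*

*(i) $C\sqrt{N\lambda^2}$, for every measurement;*

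*(ii) $C\sqrt{N\lambda^3}$, for the images (11).*

The proof is in Appendix E. Part (ii) is the known cryo-EM bound [1, 5], included for comparison in the same units.

## 7. CONCLUSIONS AND DISCUSSION

For generic weak-phase particles with an independent centroid position, a coded aperture turns photon pairs into information about noiseless projections, whatever the orientation law. For finite mixtures satisfying (V), the snapshot question of [10] has the worst-case answer $\lambda^{-2}$ at any fixed accuracy. At low dose and uniform orientations, an ideal lens needs more snapshots by at least a factor of order $1/\lambda$.

The mask is essential to Theorem 5.1, since uncoded patterns see neither positions nor conjugate inversions. We do not claim that it is needed to recover the object when the orientations are known to be uniform. The lower bounds concern uniform orientations, and special nonuniform laws can be easier [6, 15, 17].

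The results have several limits. Theorem 6.1 gives the exponent of $\lambda$, but neither the dependence on resolution nor an efficient algorithm. The fixed mask comes from a category argument. Genericity excludes symmetric particles. The model assumes that the unscattered beam is removed and that there is no background.

Two extensions are left open. One is to positions correlated with orientations. The other is to the Rytov model, where the features are no longer polynomials on $SO(3)$.

## APPENDIX A. PROOF OF THEOREM 4.1

We show that, modulo lower degrees, every function of large degree $e$ and fixed weight on $SO(3)$ is quadratic in features of order at most $0.7e$. A solution of the quadratic equations is then determined up to degree $e$ without reference to the moments of order near $e$. Genericity of those moments forces it to be multiplicative.

### A.1. Moments of high order

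For a field $\mathbb F\subset\mathbb C$ and a real number $J$, let $\mathbb F_J$ be the field obtained by adjoining all moments of order at most $J$.

**Lemma A.1.** *If $\mathbb F$ is finitely generated, then for all but finitely many integers $J$ the moments of order $J$ are algebraically independent over $\mathbb F_{J-1}$.*

*Proof.* Let $n_d$ be the number of moments of order $d$. Let $b_J$ count the orders $2\le d\le J$ at which the assertion fails. Genericity and additivity of transcendence degree give

$$
\sum_{d=2}^Jn_d\le\operatorname{trdeg}_{\mathbb Q}\mathbb F_J\le\operatorname{trdeg}_{\mathbb Q}\mathbb F_1+\sum_{d=2}^Jn_d-b_J.
$$

Hence $b_J$ is bounded. ∎

### A.2. Spinor coordinates

For $\alpha\in\mathbb C^2$, put

$$
\zeta(\alpha)=\big(\alpha_0^2-\alpha_1^2,\ i(\alpha_0^2+\alpha_1^2),\ -2\alpha_0\alpha_1\big).
$$

The standard double cover of $SO(3)$ is given by $|\alpha|=1$, $\beta=(-\bar\alpha_1,\bar\alpha_0)$ and

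$$
r_1+ir_2=\zeta(\alpha),\qquad -r_1+ir_2=\zeta(\beta).
$$

On it, $\Delta:=\alpha_0\beta_1-\alpha_1\beta_0$ equals 1.

A *form of degree $e$ and weight $\nu$* is a polynomial in independent variables $\alpha,\beta$ that is homogeneous of degree $e+\nu$ in $\alpha$ and of degree $e-\nu$ in $\beta$. Each form defines a function on $SO(3)$. These functions span an algebra $\mathcal A$ containing all polynomials in $r_1,r_2$. Put

$$
\mathcal A^{(1)}=\sum_kc_k\mathcal A,\qquad \mathcal A^{(2)}=\sum_{j,k}c_jc_k\mathcal A.
$$

We also allow forms to have coefficients linear or quadratic in $c$.

The *symbol* of a form is its value at $\alpha=\beta=(1,s)$, a polynomial in $s$ of degree at most $2e$. A form with zero symbol vanishes whenever $\alpha,\beta$ are proportional, so it is divisible by $\Delta$. This gives the following fact.

**(S)** A form of degree $e>|\nu|$ with zero symbol defines the same function as a form of degree $e-1$, with the same weight and with coefficients in the same field.

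For $x\in\mathbb R^3$, write

$$
X(\alpha)=x\cdot\zeta(\alpha)=X_0\alpha_0^2+X_1\alpha_0\alpha_1+X_2\alpha_1^2.
$$

The change of variables $x\mapsto(X_0,X_1,X_2)$ is invertible over $\mathbb Q(i)$. On homogeneous polynomials $H$ of degree $d$ in $X_0,X_1,X_2$, define $p^k_d(H)=\int f_kH\,dx$ and $p_d=\sum_kc_kp_d^k$. Then (7) reads

$$
U_{a,b}=p_{a+b}\big(X(\alpha)^aX(\beta)^b\big)=\sum_{k,\gamma}p^k_{a+b}(X^\gamma)\,c_k\psi_{a,b,\gamma}, \tag{12}
$$

where $\psi_{a,b,\gamma}$ is the coefficient of $X^\gamma$ in $X(\alpha)^aX(\beta)^b$. It is a form of degree $a+b$ and weight $a-b$ with integer coefficients.

Let $\mathcal V_{a,b}\subset\mathcal A$ be the span of the $\psi_{a,b,\gamma}$, and let $\mathcal V=\sum_{a,b}\mathcal V_{a,b}$. Expanding $(x\cdot r_1)^d$ and $(x\cdot r_2)^d$ shows that $\mathcal V$ contains every polynomial in $r_1$ alone and every polynomial in $r_2$ alone.

The operator $\square=\partial_{X_1}^2-\partial_{X_0}\partial_{X_2}$ satisfies

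$$
\square\big(X(\alpha)^aX(\beta)^b\big)=-ab\,\Delta^2X(\alpha)^{a-1}X(\beta)^{b-1}.
$$

Therefore

$$
\mathcal V_{a-1,b-1}\subset\mathcal V_{a,b}\qquad(a,b\ge1). \tag{13}
$$

### A.3. Brackets

Let $Y$ be a second copy of $X$. For nonnegative integers $m,a,b,a',b'$, put $d=m+a+b$ and $d'=m+a'+b'$. The associated *bracket* is

$$
\begin{aligned}
&\sum_{n=0}^m(-1)^n\binom mn U_{a+m-n,\,b+n}\,U_{a'+n,\,b'+m-n}\\
&\quad=(p_d\otimes p_{d'})\Big(\big[X(\alpha)Y(\beta)-X(\beta)Y(\alpha)\big]^mX(\alpha)^aX(\beta)^bY(\alpha)^{a'}Y(\beta)^{b'}\Big).
\end{aligned} \tag{14}
$$

The factor in square brackets is divisible by $\Delta$. After division by $\Delta^m$, which does not change the function, (14) is a form of degree $e=d+d'-m$ and weight $\nu=a-b+a'-b'$.

Write $X(s)=X_0+X_1s+X_2s^2$, and likewise $Y(s)$. Let a dot denote $d/ds$. The symbol of this form of degree $e$ is

$$
(p_d\otimes p_{d'})\big(W^mX^{d-m}Y^{d'-m}\big),\qquad W=X\dot Y-\dot XY. \tag{15}
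$$

**Lemma A.2.** *Fix $\nu\in\mathbb Z$. For all large $e$ there are brackets of degree $e$ and weight $\nu$ whose symbols span the space with basis $c_jc_ks^z$, $j\le k$, $0\le z\le2e$. The features occurring in them have order at most $0.7e$ and weight at most $|\nu|/2+52K^2$ in absolute value.*

*Proof.* Let $\epsilon\in\{0,1\}$ have the parity of $e-\nu$. For each pair of integers $(d,n)$ with

$$
0.4e\le d<0.5e,\qquad 0\le n<26K^2,
$$

set $m=2n+\epsilon$ and $d'=e+m-d$. For large $e$ we have $0.5e<d'\le0.7e$.

Choose $a-b$ within distance 1 of $\nu/2$, with the parity of $d-m$, and put $a'-b'=\nu-(a-b)$. The latter has the parity of $d'-m$. For large $e$ this defines a bracket with the stated bounds.

The maximal minors of the coefficient matrix of these symbols are polynomials over $\mathbb Q(i)$ in moments of order at least 2. Generic moments remain algebraically independent over $\mathbb Q(i)$. It therefore suffices to find *one* choice of complex linear functionals $p^k_d,p^k_{d'}$ for which the symbols span.

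*The low orders.* According to its residue modulo $2K$, give each $d$ a type $(j,X)$, where $1\le j\le K$ and $X(s)$ is $1$ or $s^2$. Let $p_d$ be $c_j$ times evaluation at the coefficient vector of that $X$. For large $e$ each type occurs at least $e/(25K)$ times. It thus belongs to at least $K(e+1)$ pairs $(d,n)$.

*The high orders.* The pair $(d',n)$ determines $(d,n)$. For each such pair we will choose an index $k=k(d',n)$ and a functional $q_{d',n}$ on homogeneous polynomials in $Y_0,Y_1,Y_2$ of degree

$$
d''=d'-2n=e+\epsilon-d.
$$

With a parameter $T$, put

$$
p_{d'}=\sum_nT^nc_{k(d',n)}\,q_{d',n}\circ\square_Y^{\,n}.
$$

The linear forms $Y(s)$ and $\dot Y(s)$ have coefficient vectors $(1,s,s^2)$ and $(0,1,2s)$. By the chain rule, $\square_Y$ acts on polynomials in these two forms as $\partial^2/\partial\dot Y^2$. Hence

$$
\square_Y(W^mY^{d'-m})=m(m-1)X^2W^{m-2}Y^{d'-m}.
$$

In the symbol indexed by $(d,n)$, the terms with a power of $T$ above $n$ therefore vanish.

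Put $H(s)=q_{d',n}(Y(s)^{d''})$. As $T\to\infty$, the symbol (15) divided by $m!\,T^n$ tends to

$$
c_jc_kX^dH\quad(\epsilon=0),\qquad c_jc_kX^{d-1}\Big(\frac{X\dot H}{d''}-\dot XH\Big)\quad(\epsilon=1).
$$

The coefficients of the powers of $s$ in $Y(s)^{d''}$ are nonzero and involve disjoint sets of monomials. So we may take $H=s^z$ for any $0\le z\le2d''$. Apart from the factor $c_jc_k$, the limits are:

| | $\epsilon=0$ | $\epsilon=1$ |
|---|---|---|
| $X=1$ | $s^z$ | $(z/d'')\,s^{z-1}$ |
| $X=s^2$ | $s^{2d+z}$ | $(z/d''-2)\,s^{2d+z-1}$ |

Since $d<e/2$, the first row supplies a nonzero multiple of each of $s^0,\dots,s^e$. The second row does so for each of $s^e,\dots,s^{2e}$.

Each type has at least $K(e+1)$ pairs, and $k,z$ can be chosen freely for each pair. We can thus make the limits span. The symbols then span for large $T$. ∎

### A.4. Rank-one functionals

Let $\Lambda:\mathcal A^{(2)}\to\mathbb C$ be linear, and suppose that

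$$
\Lambda(U_{a,b}U_{a',b'})=v_{a,b}v_{a',b'}\quad\text{for all }a,b,a',b', \tag{16}
$$

where the numbers $v_{a,b}$ are not all zero. Fix a feature $U_*$, of order $d_*$, whose number $v_*$ is nonzero. Define

$$
\ell(w)=\Lambda(U_*w)/v_*,\qquad w\in\mathcal A^{(1)}.
$$

Then $\ell(U_{a,b})=v_{a,b}$.

**Lemma A.3.** *For all $w,w'\in\sum_kc_k\mathcal V$,*

$$
\Lambda(ww')=\ell(w)\ell(w'). \tag{17}
$$

*Proof. Step 1: the field containing the values of $\Lambda$.* By a *monomial* we mean $c_jc_k$ times a monomial form in $\alpha,\beta$. Fix $M\ge104K^2+2d_*$. Choose $e_1\ge M$ so large that, for $e>e_1$, Lemma A.2 applies to every $|\nu|\le M$ and $0.7e+d_*<e$.

Let $\mathbb F$ be generated over $\mathbb Q(i)$ by $v_*$, the moments of order at most $e_1$, and the values of $\Lambda$ on the monomials of degree at most $e_1$. This field is finitely generated. We claim that

$$
\Lambda(\omega)\in\mathbb F_{0.7e}\quad\text{for every monomial $\omega$ of degree $e$ and weight }|\nu|\le M. \tag{18}
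$$

This is clear for $e\le e_1$. Let $e>e_1$ and assume the claim for smaller degrees.

By Lemma A.2, the symbol of $\omega$ is a linear combination of symbols of brackets. The linear system is defined over $\mathbb F_{0.7e}$, so the coefficients can be taken in that field. By (S), $\omega$ differs from this combination of brackets by a form of degree $e-1$ over the same field. The induction hypothesis applies to that form.

By (14) and (16), $\Lambda$ of a bracket is an integer combination of products of numbers $v_{a,b}=\Lambda(U_*U_{a,b})/v_*$. Each form $U_*U_{a,b}$ occurring here has:

- degree at most $0.7e+d_*<e$;
- weight at most $M/2+52K^2+d_*\le M$ in absolute value;
- coefficients in $\mathbb F_{0.7e}$.

So $v_{a,b}\in\mathbb F_{0.7e}$ by induction, and (18) follows.

*Step 2: removing the moments.* The symmetric bilinear form

$$
\mathcal D(w,w')=\Lambda(ww')-\ell(w)\ell(w')
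$$

vanishes on pairs of features. Let $w$ be a feature or one of the functions $c_k\psi_{a,b,\gamma}$, and suppose that $\mathcal D(w,U)=0$ for every feature $U$. We show that $\mathcal D(w,\cdot)$ vanishes on $\sum_kc_k\mathcal V$.

Fix a weight $\nu'$. Apply Step 1 with $M$ also larger than $|\nu'|+\deg w+d_*$. Let $a-b=\nu'$, with $J=a+b$ large. Then $0.7(J+\deg w+d_*)\le J-1$, so (18) gives

$$
\mathcal D(w,c_k\psi_{a,b,\gamma})\in\mathbb F_{J-1}\quad\text{for all }k,\gamma.
$$

On the other hand, (12) gives

$$
0=\mathcal D(w,U_{a,b})=\sum_{k,\gamma}p^k_J(X^\gamma)\,\mathcal D(w,c_k\psi_{a,b,\gamma}).
$$

By Lemma A.1, the numbers $p_J^k(X^\gamma)$ are linearly independent over $\mathbb F_{J-1}$ for large $J$. Hence every coefficient vanishes. By (13), the conclusion extends to all $a,b$ with $a-b=\nu'$, and $\nu'$ was arbitrary.

Apply this first with $w$ a feature. By symmetry, every $w=c_k\psi_{a,b,\gamma}$ then satisfies the hypothesis. A second application proves (17). ∎

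### A.5. Completion of the proof

*Part (i).* Let $\Lambda_0$ be a linear functional on $\mathcal A^{(2)}$ that annihilates all products of two features. It suffices to show that it annihilates $\mathcal P$.

Let $\Lambda_1$ be evaluation at a point $(c,R)$ where some feature $U_*$ is nonzero. For every $z\in\mathbb C$, the functional $\Lambda_1+z\Lambda_0$ satisfies (16) with the same numbers $v_{a,b}$. Its associated functional on $\mathcal A^{(1)}$ has the form $\ell_1+z\ell_0$.

The coefficient of $z^2$ in (17) shows that $\ell_0=0$ on $\sum_kc_k\mathcal V$. The coefficient of $z$ then gives $\Lambda_0(ww')=0$ for $w,w'$ in that space. Products of $w=c_jh(r_1)$ and $w'=c_kh'(r_2)$ span $\mathcal P$, which proves (i).

*Part (ii).* By hypothesis, (16) defines a linear functional on the span of the products of features. Extend it arbitrarily to $\mathcal A^{(2)}$, and put $c'_k=\ell(c_k)$.

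If $h$ is a polynomial in $r_1$ alone or in $r_2$ alone, (17) gives

$$
\ell(c_kh)^2=\Lambda(c_k^2h^2)=c'_k\,\ell(c_kh^2).
$$

If $c'$ were zero, all these $\ell(c_kh)$ would vanish. By (17), $\Lambda$ would then vanish on $\mathcal P$, contradicting $\Lambda(U_*^2)=v_*^2\ne0$. So we may assume $c_1'\ne0$.

Define $\chi(h)=\ell(c_1h)/c_1'$ for $h\in\mathcal V$. Applying (17) in two ways to $\Lambda(c_1c_kh)$ gives $\ell(c_kh)=c_k'\chi(h)$. Applying it in two ways to $\Lambda(c_1^2hh')$ gives

$$
\chi(hh')=\chi(h)\chi(h')\quad\text{whenever }h,h',hh'\in\mathcal V.
$$

Thus, on polynomials in $r_j$ alone, $\chi$ is evaluation at the point $r_j'=\chi(r_j)\in\mathbb C^3$. By (17) again,

$$
\Lambda\big(c_jc_kh(r_1)h'(r_2)\big)=c'_jc'_kh(r_1')h'(r_2').
$$

So $Q_\Phi(v)=\Lambda(\Phi)=\Phi(c',r_1',r_2')$ for all $\Phi\in\mathcal P$.

The polynomial $c_1^2(r_j\cdot r_k-\delta_{jk})$ defines the zero function, which gives $r'_j\cdot r'_k=\delta_{jk}$. Finally,

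$$
c_1'v_{a,b}=\Lambda(c_1U_{a,b})=c_1'U_{a,b}(c',r_1',r_2').
$$

This proves (8). ∎

## APPENDIX B. PROOF OF THEOREM 5.1

The pattern (4) is the mean of a linear combination of the products $c_jc_k\overline{c_lc_m}$, with coefficients continuous in $(R,t)$. Since the position is independent of the centered wave, (a) and (b) imply equality of the data.

Conversely, suppose that the data agree. Propositions 3.1 and 3.2 give (a), together with

$$
\mathbb E\,Q(v^\circ)\overline{Q'(v^\circ)}=\mathbb E\,Q(u^\circ)\overline{Q'(u^\circ)} \tag{19}
$$

for all quadrics $Q,Q'$. If $Q$ vanishes on all $P_Rf_c$, then (19) gives $\mathbb E|Q(v^\circ)|^2=0$. The space of such quadrics has countable dimension, so almost surely they all vanish at $v^\circ$.

Where $v^\circ\ne0$, Theorem 4.1 supplies $(c',r_1',r_2')$. Where $v^\circ=0$, take $c'=0$ and any fixed real orthonormal pair. Then (8) holds almost surely. These variables are measurable, because

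$$
c'_k\,v^\circ_{a,b}=Q_{c_kU_{a,b}}(v^\circ),\qquad (c_k')^2\varrho'=Q_{c_k^2\varrho}(v^\circ),
$$

where $\varrho$ is any entry of $(r_1,r_2)$ and $\varrho'$ is the corresponding entry of $(r_1',r_2')$.

By (8) and (19), for all $\Phi,\Psi\in\mathcal P$,

$$
\mathbb E\,(\Phi\overline\Psi)(c',r_1',r_2')=\mathbb E\,(\Phi\overline\Psi)(c,r_1,r_2). \tag{20}
$$

Apply (20) to the pairs $(\Phi,\Psi)=(c_k^2\varrho,c_k^2\varrho)$ and $(c_k^2\varrho^2,c_k^2)$. The right sides agree because $\varrho$ is real. Subtracting and taking real parts yields

$$
\mathbb E\,|c_k'|^4(\operatorname{Im}\varrho')^2=0\quad\text{for all }k.
$$

So $r_1',r_2'$ are almost surely real, and they are the first two columns of a rotation $R'$.

By (8), the images $v^\circ$ and $P_{R'}f_{c'}$ have the same moments and hence coincide. Taking $\Phi=c_jc_kh$ and $\Psi=c_lc_m$ in (20) gives (9) for polynomial $h$. The Stone–Weierstrass theorem extends it to continuous $h$. ∎

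## APPENDIX C. PROOF OF COROLLARY 5.2

*Part (i).* In a finite mixture, $c$ has at most one nonzero entry. By (9), $\mathbb E|c'_jc'_k|^2=0$ for $j\ne k$, so the same is true of $c'$. A nonzero entry of $c'$ equals $\int v$, by normalization. Also by (9),

$$
\mathbb E\big[|c_k'|^4;\ R'\in\cdot\,\big]=\rho_k.
$$

This proves (i).

*Part (ii).* Fix $k$ and write $f=f_k$. By (i), for $\rho_k$-almost every $R$ the image $P_Rf$ is a projection of some $g_j$. By (V), there is one $g=g_j$ for which the viewing directions of

$$
\Omega=\{R:\ P_Rf=P_Sg\text{ for some }S\in SO(3)\}
$$

are not contained in finitely many great circles.

For each $R\in\Omega$ choose such an $S$. Let $\Pi_R$ be the span of its first two columns, and let $T_R:\Pi_R\to r_3^\perp$ be the isometry sending them to $r_1,r_2$. The Fourier slice theorem gives $\hat g=\hat f\circ T_R$ on $\Pi_R$.

We claim that if $\theta,\theta'\in\mathbb R^3$ satisfy $\hat f(s\theta)=\hat f(s\theta')$ for all real $s$, then $\theta=\theta'$. Indeed, the hypothesis gives

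$$
\int f(x)\big[(x\cdot\theta)^d-(x\cdot\theta')^d\big]dx=0\quad\text{for all }d.
$$

If $\theta\ne\theta'$, then for every odd $d$ this is a nontrivial linear relation over $\mathbb Q(\theta,\theta')$ among the moments of order $d$. That contradicts Lemma A.1. It follows that any two maps $T_R$ agree on the intersection of their domains.

Choose three elements of $\Omega$ with linearly independent viewing directions. Denote their planes and maps by $\Pi_a,T_a$, $a=1,2,3$. For $a<b$ choose a unit vector $\eta_{ab}\in\Pi_a\cap\Pi_b$, and put $\theta_{ab}=T_a\eta_{ab}=T_b\eta_{ab}$.

Each $\theta_{ab}$ is orthogonal to the $a$th and $b$th viewing directions, so the three form a basis. Any two of the $\eta_{ab}$ lie in a common $\Pi_a$, so the two triples have the same Gram matrix. Hence some $O\in O(3)$ sends each $\eta_{ab}$ to $\theta_{ab}$. Then $O=T_a$ on $\Pi_a$, and $\Pi_1\cap\Pi_2\cap\Pi_3=\{0\}$.

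For any $R\in\Omega$, choose a unit vector in each $\Pi_R\cap\Pi_a$. These three vectors are not all parallel, so they span $\Pi_R$. Therefore $T_R=O$ on $\Pi_R$.

The entire function $\hat f-\hat g\circ O^{-1}$ now vanishes on infinitely many planes through the origin. So does each homogeneous term of its Taylor series, and each term is therefore zero. Thus $f=g\circ O^{-1}$.

Finally, the invariants $\int|x|^2f_k\,dx$ are distinct by genericity. Different $f_k$ are therefore matched with different $g_j$. ∎

## APPENDIX D. PROOF OF THEOREM 6.1

The coincidence data of a finite mixture depend only on its objects, its pose measures and its position law. Let $\Theta$ be the set of all triples consisting of a tuple in $\mathcal C^K$, a measure of mass at most 1 on $\{1,\dots,K\}\times SO(3)$, and a probability law on the closed unit disc. With weak convergence of measures, $\Theta$ is compact and metrizable. Each $\vartheta\in\Theta$ is realized by a mixture with $A\in\{0,1\}$.

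Choose continuous functions $h_1,h_2,\dots$, bounded by 1, that separate finite measures on the Polish space $C(D,\mathbb R)\times\mathbb R^4$. Define

$$
S_n(\vartheta)=\mathbb E_\phi\iint h_n(\phi,\xi,\eta)\,C^\vartheta_\mu(\xi,\eta)\,d\xi\,d\eta.
$$

By Plancherel's theorem and the continuity of $(f,R,t)\mapsto P_Rf(\cdot-t)$ in $L^2$, the $S_n$ are continuous and uniformly bounded on $\Theta$. They all agree at two parameters only if the coincidence data agree.

Let $\vartheta_0$ be the true parameter. Summing over ordered pairs of distinct photons in each snapshot, put

$$
\tilde S_n=\frac1{N\lambda^2}\sum_{\text{snapshots}}\ \sum_{\xi\ne\eta}h_n(\phi,\xi,\eta).
$$

This is an unbiased estimate of $S_n(\vartheta_0)$. A Poisson variable $Z$ with mean $\tau$ satisfies

$$
\mathbb E[Z^2(Z-1)^2]=\tau^4+4\tau^3+2\tau^2.
$$

Here $\tau=\lambda\|u\|^2\le C\lambda$. Hence $\operatorname{Var}\tilde S_n\le C/(N\lambda^2)$, uniformly in $n$.

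Put $E(\vartheta)=\sum_n2^{-n}|\tilde S_n-S_n(\vartheta)|$. Let $\tilde\vartheta$ be the first point of a fixed dense sequence in $\Theta$ at which $E$ is within $1/N$ of its infimum. Let $\tilde f$ be its tuple of objects. Then

$$
\sum_n2^{-n}|S_n(\tilde\vartheta)-S_n(\vartheta_0)|\le2E(\vartheta_0)+1/N, \tag{21}
$$

and the right side has mean $O((N\lambda^2)^{-1/2})$.

Fix $\delta>0$, and consider the compact set of parameters whose objects have distance at least $\delta$ from $f$. By Corollary 5.2, the left side of (21), as a function of $\tilde\vartheta$, is positive on this set. It is therefore bounded below there by a positive constant. Markov's inequality completes the proof. ∎

## APPENDIX E. PROOF OF THEOREM 6.2

Let $f^{(n)}$ be the component of $f$ of spherical-harmonic degree $n$, and put

$$
g=f-2f^{(2)}.
$$

Mass and centroid depend only on degrees 0 and 1, so $g$ is normalized. The harmonic decomposition of homogeneous polynomials is defined over $\mathbb Q$. In each order, the moments of $g$ are thus obtained from those of $f$ by a rational linear involution, and $g$ is generic.

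The matrix $\int f(x)(xx^{\mathsf T}-|x|^2I/3)\,dx$ changes sign when $f$ is replaced by $g$. Its determinant is invariant under $O(3)$, nonzero by genericity, and also changes sign. Hence $\operatorname{dist}(g,f)>0$.

Let $\mathcal J$ be the unitary operator on $L^2(SO(3))$ that equals $-1$ on the matrix coefficients of degree 2 and $+1$ on their orthogonal complement. The dependence of $P_Rf^{(n)}$ on $R$ is through matrix coefficients of degree $n$. Regard the exit waves $u^f,u^g$ as functions of $(R,t)$, and let $\mathcal J$ act in $R$. Then

$$
\mathcal J1=1,\qquad \mathcal Ju^f=u^g. \tag{22}
$$

*Part (i).* The function $\Psi_f(R,t)=\mathrm{Coh}(\sqrt\lambda\,u^f)$ is a unit vector in the space of square-integrable Fock-valued functions of $(R,t)$. Measuring the Fock factors of $\Psi_f^{\otimes N}$ gives exactly the law of the data for $f$. The same holds for $(\mathcal J\Psi_f)^{\otimes N}$, since $\mathcal J$ does not act on those factors.

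For bounded $w$, formula (10) gives $\|\mathrm{Coh}(w)-(1\oplus w\oplus0\oplus\cdots)\|\le C\|w\|^2$. With (22), this yields $\|\mathcal J\Psi_f-\Psi_g\|\le C\lambda$, and so

$$
|\langle\mathcal J\Psi_f,\Psi_g\rangle|^{2N}\ge1-C^2N\lambda^2.
$$

For unit vectors $\Psi,\Psi'$, the outcome laws of any measurement differ in total variation by at most $(1-|\langle\Psi,\Psi'\rangle|^2)^{1/2}$ [12]. This proves (i).

*Part (ii).* By (22), the real waves $u^f$ and $u^g$ have the same mean and covariance. Subtract the common mean from the data, and put $w^f=2\sqrt\lambda\,(u^f-\mathbb Eu^f)$. Relative to white noise, one image has density

$$
L_f(Y)=\mathbb E_{R,t}\exp\big(\langle w^f,Y\rangle-\|w^f\|^2/2\big).
$$

Define $w^g$ and $L_g$ in the same way. Gaussian integration gives

$$
\mathbb E_{\rm noise}(L_f-L_g)^2=\sum_{n\ge0}\frac{\|\mathbb E(w^f)^{\otimes n}-\mathbb E(w^g)^{\otimes n}\|^2}{n!}\le C\lambda^3,
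$$

because the terms with $n\le2$ vanish. Jensen's inequality gives $L_g\ge e^{-C\lambda}$. The $\chi^2$ divergence for one image is therefore $O(\lambda^3)$, and so is the Kullback–Leibler divergence. Additivity of the latter and Pinsker's inequality prove (ii). ∎
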